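# Convergence and First-Order Accuracy of Rate Control for Multipath Sessions

Claude

*Autonomous unpublished manuscript*

## Abstract

Kar, Sarkar and Tassiulas proposed a multipath rate control algorithm in which a link reports only whether it is overloaded. For concave increasing utilities with slopes bounded by a constant smaller than the penalty parameter, they showed that vanishing, non-summable step-sizes drive the distance to the optimal set to zero. Under the same assumptions, we prove that the rates themselves converge. With a constant step-size $\lambda$, the rates are asymptotically within $C\lambda$ of a single optimal rate vector, where $C$ depends only on the routes and the penalty parameter. Earlier bounds depend on the utilities, and give only $O(\sqrt\lambda)$ for strongly concave ones. Under a growth condition of order $q\ge2$, suitable step-sizes give an error of $O(n^{-1/(q-1)})$ after $n$ steps, the square of the previously known bound. Neither order can be improved for this algorithm, and in the worst case $C$ must grow faster than exponentially with the number of paths. We also treat bounded feedback delays with non-increasing step-sizes, the hop-by-hop algorithm and, using a growing penalty, convergence for utilities of unbounded slope.

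**Keywords:** Congestion Control, Multipath Routing, Utility Maximization, Subgradient Methods.

## I. INTRODUCTION

A rate control algorithm decides how the capacity of a network is divided among its sessions. In the optimization based approach [15], [18], each session has a concave utility function, and the aim is to maximize the total utility without overloading any link. When a session can use several paths, the algorithm must also split its traffic. The optimal split is often not unique, even if every utility is strictly concave.

Kar, Sarkar and Tassiulas [14] gave a very simple algorithm for this problem. Each source raises the rate on a path by its marginal utility, and lowers it in proportion to the number of overloaded links on that path. The links compute no prices. The main theorem of [14] states that the distance from the rate vector to the optimal set tends to zero if the step-sizes vanish and have infinite sum. A second theorem states that a constant step-size $\lambda$ brings the rates into a neighborhood of this set, of a radius $r(\lambda)$ that tends to zero with $\lambda$.

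These results leave two questions open. The first is whether the rates settle, or keep moving among different optimal splits. The general convergence theorems for the subgradient method need further conditions, such as square-summable step-sizes [2]. The second is how accurate the rates are. The radius in [14], like those in later work [13], [10], depends on how fast the objective falls off near its optimum. It is of order $\lambda^{1/q}$ if the objective falls off like the $q$th power of the distance, and it can tend to zero arbitrarily slowly for flat utilities.

In this paper, we answer both questions under the assumptions of [14]: concave increasing utilities whose slopes are bounded by a constant smaller than the penalty parameter. We show that the rates always converge under the step-size rule of [14]. We also show that $r(\lambda)$ can be taken linear in $\lambda$, with a coefficient that involves neither the shapes of the utilities nor the capacities. Both facts follow from one estimate: the algorithm stays, for all time, within a constant multiple of its largest step-size from its fluid trajectory. For strongly concave utilities and step-sizes $\beta/n$ with $\beta$ large enough, the estimate improves the error bound from $O(1/\sqrt n)$ to $O(1/n)$.

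The analysis uses the fact that the objective is a sum of functions of single linear forms, namely the session rates and the link loads. Our Lyapunov function is adapted to these forms, following an idea of Dupuis and Ishii [9]. For piecewise linear objectives, a tracking estimate of this kind is due to Sharifnassab, Tsitsiklis and Golestani [22], [21].

Section II treats the end-to-end algorithm, and Section III the hop-by-hop algorithm. Section IV compares our results with earlier ones, and Section V concludes. The proofs are in the appendices.

## II. MULTIPATH RATE CONTROL OVER KNOWN PATHS

### A. Problem Formulation

We use the model of [14]. There is a finite set $L$ of links with capacities $0<c_l<\infty$, and a finite set $J$ of sessions. Session $j$ uses a non-empty finite set $P_j$ of paths. The sets $P_j$ are disjoint, their union is $P$, and $N=|P|$. Path $p$ crosses a non-empty set $\tilde L_p$ of at most $\bar L$ links, and $\tilde P_l$ is the set of paths that cross link $l$.

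Let $y_p$ be the rate on path $p$, and let $\sigma_j(y)=\sum_{p\in P_j}y_p$ be the rate of session $j$. The problem is

$$\mathbf P_1:\quad \text{maximize } U(y)=\sum_{j\in J}U_j(\sigma_j(y))\quad\text{subject to}\quad \sum_{p\in\tilde P_l}y_p\le c_l\ \ \forall l\in L,\qquad y\ge0 .$$

We write $Y^*$ for its optimal set, $U^*$ for its optimal value, and $\rho(y,Y^*)$ for the Euclidean distance from $y$ to $Y^*$.

**Assumption 1 (Bounded slope).** There is an $A<\infty$ such that every $U_j$ is concave, non-decreasing and $A$-Lipschitz on $[0,\infty)$. The penalty parameter $\kappa$ of the algorithm satisfies $\kappa>A$.

The symbol $U_j'$ denotes any supergradient in $[0,A]$, and a different one may be chosen at each step.

### B. The Iterative Algorithm

The algorithm of [14] starts from any $y^{(1)}\ge0$. At step $n$, link $l$ sets

$$e_l^{(n)}=1\ \text{ if }\sum_{p\in\tilde P_l}y_p^{(n)}>c_l,\qquad e_l^{(n)}=0\ \text{ otherwise},\tag{1}$$

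and the rate on each path $p\in P_j$ is updated by

$$y_p^{(n+1)}=\Big[y_p^{(n)}+\lambda_n\Big(U_j'(\sigma_j(y^{(n)}))-\kappa\sum_{l\in\tilde L_p}e_l^{(n)}\Big)\Big]_+ .\tag{2}$$

Here $\lambda_n>0$ and $[s]_+=\max\{s,0\}$. Define the total overload and the penalized utility by

$$v(y)=\sum_{l\in L}\Big[\sum_{p\in\tilde P_l}y_p-c_l\Big]_+,\qquad \tilde U(y)=U(y)-\kappa v(y).$$

Then (2) is a projected subgradient step for $-\tilde U$. Its continuous-time counterpart, defined in Appendix I, is the *fluid trajectory*. We write $S_ty$ for the position at time $t$ of the fluid trajectory that starts at $y$.

### C. Convergence Analysis

We first define two constants. The *defect* of linearly independent vectors $a_1,\dots,a_k$ is the product of their norms divided by the $k$-dimensional volume of the parallelepiped that they span. Let $\mathcal A$ consist of the coordinate vectors of $\mathbb R^N$ and the indicator vectors of the sets $P_j$ and of the non-empty sets $\tilde P_l$. Put

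$$\Gamma=2^N\times(\text{largest defect of a linearly independent subfamily of }\mathcal A),\qquad G=\kappa\bar L\sqrt N .\tag{3}$$

The constant $\Gamma$ depends only on the routes. Linearly independent integer vectors span a volume of at least one. Hence $\Gamma\le(4\omega)^{N/2}$, where $\omega\le N$ is the largest number of paths in one session or on one link.

We also write $t_n=\sum_{k<n}\lambda_k$ and $\bar\lambda_m=\sup_{k\ge m}\lambda_k$. The step-size rule of [14] is

$$\lim_{n\to\infty}\lambda_n=0,\qquad \sum_{n=1}^\infty\lambda_n=\infty .\tag{4}$$

Our first two theorems strengthen Theorems 1 and 2 of [14].

**Theorem 1.** *Under Assumption 1 and (4), the sequence generated by (1)–(2) converges to a point $y^\infty\in Y^*$. Moreover, for all $n$,*

$$\|y^{(n)}-y^\infty\|\le2\rho(y^{(n)},Y^*)+\Gamma G\bar\lambda_n .$$

**Theorem 2.** *Let Assumption 1 hold, fix $y^{(1)}$, and let $y^{(n)}(\lambda)$ be the sequence generated by (1)–(2) with $\lambda_n=\lambda$. There is a point $y^*\in Y^*$, independent of $\lambda$, such that*

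$$\limsup_{n\to\infty}\|y^{(n)}(\lambda)-y^*\|\le\Gamma G\lambda\qquad\forall\lambda>0 .$$

Thus we can take $r(\lambda)=\Gamma G\lambda$ for all utilities that satisfy Assumption 1. Both theorems follow from the next one, and all three are proved in Appendix II.

**Theorem 3.** *Under Assumption 1, for any positive step-sizes and all $n\ge m\ge1$, the sequence generated by (1)–(2) satisfies*

$$\|y^{(n)}-S_{t_n-t_m}y^{(m)}\|\le\Gamma G\bar\lambda_m .\tag{5}$$

The right side of (5) does not grow with $n$, so the discretization errors do not accumulate.

Next we consider the speed of convergence. We say that the problem has *growth of order $q$* if, for some $\mu>0$,

$$U^*-\tilde U(y)\ge\mu\,\rho(y,Y^*)^q\qquad\text{for all }y\ge0\text{ with }\rho(y,Y^*)\le1 .\tag{6}$$

**Theorem 4.** *Let Assumption 1 hold.*

*(a) Suppose that (6) holds with $q\ge2$. Let $\lambda_n=\beta n^{-1/(q-1)}$, where $\beta>0$ is arbitrary if $q>2$, and $\beta>1/\mu$ if $q=2$. Then $\|y^{(n)}-y^\infty\|=O(n^{-1/(q-1)})$.*

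*(b) If every $U_j$ is strongly concave on $[0,\sum_lc_l]$, then (6) holds with $q=2$.*

The proof is in Appendix III. Part (b) does not require a unique optimum. The following theorem, proved in Appendix IV, shows that these bounds have the right order.

**Theorem 5.** *(a) For each $N$ and $\kappa>0$, there is an instance with $N$ paths and $\bar L\le2N$ that satisfies Assumption 1 and has the following property. For every sufficiently small constant step-size $\lambda$, some initial point gives*

$$\limsup_{n\to\infty}\rho(y^{(n)},Y^*)\ge N^{(1/2-o(1))N}\kappa\lambda ,$$

*where $o(1)$ refers to $N\to\infty$.*

*(b) For each $q\ge2$, there is an instance satisfying Assumption 1 and (6) for which no step-size sequence gives $\rho(y^{(n)},Y^*)=o(n^{-1/(q-1)})$ from all initial points.*

When $\bar L\le2N$, we have $\Gamma G\le N^{(1/2+o(1))N}\kappa$. So part (a) matches Theorem 2 in the order in $\lambda$, and in the worst-case constant up to the $o(1)$ in the exponent.

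Assumption 1 excludes the logarithmic utility, and it requires a bound on the slopes to be known when $\kappa$ is chosen. For the purpose of convergence, a small change to the algorithm removes both restrictions.

**Theorem 6.** *Let each $U_j$ be finite, concave and non-decreasing on $(0,\infty)$. Define $U_j(0)\ge-\infty$ and $U_j'(0)\le\infty$ as limits from the right. In (2), replace $\kappa$ by $\kappa_n$ and $U_j'$ by $\min\{U_j',\kappa_n/2\}$. Suppose that $\kappa_n>0$ is non-decreasing, $\kappa_n\to\infty$, $\lambda_n\kappa_n\to0$ and $\sum_n\lambda_n=\infty$. Then $y^{(n)}$ converges to a point of $Y^*$.*

For example, $\kappa_n=\ln(n+1)$ and $\lambda_n=n^{-1/2}$ work for every network and all such utilities. The proof is in Appendix V.

### D. Distributed Implementation

In a real network, links and sources act on old and imprecise information. The theorems of [14] do not cover this situation. We model it as follows, for a fixed integer $\tau\ge0$.

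**At link $l$, in step $n$:** The link forms an estimate of its load. The estimate differs by at most $\eta_n$ from $\sum_{p\in\tilde P_l}y_p^{(n-\delta_{lp}(n))}$, where $0\le\delta_{lp}(n)\le\min\{\tau,n-1\}$. If the estimate exceeds $c_l$, the link sends one mark to each path in $\tilde P_l$.

**In transit:** A mark sent in step $n$ is delivered exactly once, in one of the steps $n,\dots,n+\tau$.

**At the source of path $p$, in step $n$:** The source applies (2), with $\sum_{l\in\tilde L_p}e_l^{(n)}$ replaced by the number $M_p^{(n)}$ of marks delivered to $p$ in that step.

The delays may differ between paths, and may vary arbitrarily with time.

**Theorem 7.** *Let Assumption 1 hold and let the step-sizes be non-increasing. For $n\ge m>\tau$, the procedure above satisfies*

$$\|y^{(n)}-S_{t_n-t_m}y^{(m)}\|\le2\Gamma\Big((4\tau+1)G\lambda_{m-\tau}+\sup_{k\ge m}\eta_k\Big).\tag{7}$$

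*If (4) holds and $\eta_n\to0$, the rates converge to a point of $Y^*$. If $\lambda_n=\lambda$ and $\eta_n\le\eta$, then $\limsup_n\|y^{(n)}-y^*\|\le2\Gamma((4\tau+1)G\lambda+\eta)$ for some $y^*\in Y^*$. If $\eta_n=O(\lambda_n)$, Theorem 4(a) remains valid.*

This theorem is also proved in Appendix V.

### E. Discussion

Condition (4) cannot be weakened. Consider one link with capacity 1, one session with $U_1(s)=s$, and $\kappa=2$. If the rate converges to 1, it eventually moves by exactly $\lambda_n$ in each step, so $\lambda_n\to0$. If $\sum_n\lambda_n<\infty$, a rate that starts far away never arrives.

Theorem 2 is false for general convex objectives. Apply the subgradient method with constant step-size $\lambda$ to $\max\{|x_1|^q,|x_2|\}$, starting from $(x_1,\lambda/2)$ with $|x_1|^q<\lambda/2$. The second coordinate alternates between $\lambda/2$ and $-\lambda/2$, and the first never moves. The error therefore stays of order $\lambda^{1/q}$. Theorem 2 shows that the structure of $\mathbf P_1$ rules out this behavior.

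## III. MULTIPATH RATE CONTROL WITHOUT PATH INFORMATION

### A. Problem Formulation

In the second model of [14], session $j$ has a source $s_j$, a destination $d_j$, and a set $L_j$ of directed links. No link of $L_j$ enters $s_j$ or leaves $d_j$. Link $l$ goes from node $\pi_l$ to node $\theta_l$. There is a rate $x_{lj}$ for each $l\in L_j$, and we now let $N=\sum_j|L_j|$.

Let $\sigma_j(x)$ be the total rate of session $j$ leaving $s_j$. For an intermediate node $k$ of session $j$, let $b_{kj}(x)$ be the inflow minus the outflow of that session at $k$. The problem is

$$\mathbf P_2:\quad\text{maximize }\sum_jU_j(\sigma_j(x))\quad\text{subject to}\quad b_{kj}(x)=0\ \ \forall k,j,\qquad\sum_{j:\,l\in L_j}x_{lj}\le c_l\ \ \forall l,\qquad x\ge0 .$$

### B. The Iterative Algorithm

Let $e_l^{(n)}$ again indicate that link $l$ is overloaded. Let $\nu_{kj}^{(n)}\in\{-1,0,1\}$ be the sign of $b_{kj}(x^{(n)})$ at intermediate nodes, and let it be zero at $s_j$ and $d_j$. The hop-by-hop algorithm of [14] is

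$$x_{lj}^{(n+1)}=\Big[x_{lj}^{(n)}+\lambda_n\Big(\mathbf 1_{\{\pi_l=s_j\}}U_j'(\sigma_j(x^{(n)}))-\kappa\big(e_l^{(n)}+\nu^{(n)}_{\theta_lj}-\nu^{(n)}_{\pi_lj}\big)\Big)\Big]_+ .\tag{8}$$

### C. Convergence Analysis

Let $v(x)$ be the total overload plus $\sum_{k,j}|b_{kj}(x)|$, and define $\tilde U$ and $S_t$ using this $v$. Let $\mathcal A$ consist of the coordinate vectors and the non-zero coefficient vectors of the session rates, the link loads and the forms $b_{kj}$. Define $\Gamma$ by (3), so that $\Gamma\le(4N)^{N/2}$, and put $G=3\kappa\sqrt N$.

**Theorem 8.** *Under Assumption 1 and with these definitions, Theorems 1–4 hold for the algorithm (8) and the optimal set of $\mathbf P_2$.*

In [14], the threshold $\kappa>A$ is stated for acyclic sets $L_j$, and a threshold involving Lagrange multipliers is used otherwise. Theorem 8, proved in Appendix V, allows cycles.

## IV. RELATED WORK

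The optimization based approach to rate control was developed in [15], [18]. Since [14], several multipath algorithms have been built on real-valued link prices. Lin and Shroff [17] use a proximal regularization. Yu and Neely [24] obtain an $O(1/n)$ error in utility and constraint violation for time-averaged rates. Wang and Shroff [23] obtain linear convergence under stronger assumptions on the utilities. Such methods can need fewer iterations than (2), and we do not claim otherwise. Our results concern what is achieved when a link reports one bit and keeps no price.

For (2), the best earlier guarantees that we know come from the general theory of the subgradient method. The iterates converge if the step-sizes are non-summable and square-summable [2]. Lai and Song [16] prove convergence of bounded iterates for a class of definable, possibly non-convex functions, with step-sizes of order $1/n$. Theorem 1 allows every sequence that satisfies (4), and needs no definability.

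Under growth of order $q\ge2$, Johnstone and Moulin [13] obtain the radius $O(\lambda^{1/q})$ for constant step-sizes, and the distance bound $O(n^{-1/(2(q-1))})$ for decreasing ones. Dwork et al. [10] bound the radius in terms of sublevel sets, and obtain a radius linear in $\lambda$ under sharp growth ($q=1$). For the problems considered here, Theorem 2 gives a linear radius with no growth condition, and Theorem 4 doubles the exponent of [13]. The fixed-dimension bounds of Beretta et al. [5] concern the objective value of the last iterate, not its position.

The closest precedent for Theorem 3 is the work of Sharifnassab, Tsitsiklis and Golestani [22]. They show that the subgradient flow of a convex function with finitely many linear pieces has bounded sensitivity to cumulative perturbations. Sharifnassab and Golestani [21] derive the discrete-time tracking bound for that class. They also show that bounded sensitivity can fail for smooth convex functions, and for functions with infinitely many linear pieces. Our Lemma 12 covers sums of arbitrary finite convex functions of finitely many linear forms, with a constant that depends only on the forms.

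Several ideas in the proofs come from other sources. Dupuis and Ishii [9] study the Skorokhod problem using a convex set whose normals are orthogonal to a constraint direction near the corresponding hyperplane. The function $V$ in Lemma 11 has the same property. That lemma is also a continuous-time relative of the boundedness theorem of Block and Levin [6], which Amaldi and Hauser [4] made quantitative. A static analogue of Theorem 2 is the proximity theorem of Hochbaum and Shanthikumar [11] for separable convex programs. The auxiliary sequence used for Theorem 7 follows the perturbed iterate technique [19].

## V. DISCUSSION AND CONCLUSION

Under the assumptions of [14], both of its algorithms follow their fluid trajectories for all time, with an error proportional to the largest step-size. As a result, the rates converge whenever the step-sizes vanish and have infinite sum. With a constant step-size, the limiting error is linear in the step-size, however flat the utilities are.

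The constant $\Gamma$ can be very large, so on a large network our bounds improve on the general ones only for small step-sizes. Theorem 5 shows that this is unavoidable in the worst case. It would be useful to identify the routing structures for which the best constant is polynomial in the size of the network.

## APPENDIX I: SUBGRADIENT FLOWS AND THEIR PROPERTIES

Let $f(x)=\sum_i\varphi_i(a_i\cdot x)$ be a finite sum, where each $\varphi_i:\mathbb R\to\mathbb R$ is convex and each $a_i\in\mathbb R^N$ is non-zero. For every starting point in $\mathbb R_+^N$, there is a unique Lipschitz curve $\gamma:[0,\infty)\to\mathbb R^N_+$ such that, for almost every $t$,

$$\dot\gamma(t)=-\sum_ih_ia_i+\xi,\qquad h_i\in\partial\varphi_i(a_i\cdot\gamma(t)),\qquad\xi\ge0,\qquad\xi_p\gamma_p(t)=0\ \ \forall p,\tag{9}$$

with $h_i$ and $\xi$ depending on $t$. This is Theorem 3.1 of [7], applied to the subdifferential of $f$ plus the indicator function of the orthant, together with the sum and chain rules (Theorems 23.8 and 23.9 of [20]). We call $\gamma$ the *flow* of $f$.

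Extend $U_j$ to $s<0$ by $U_j(s)=U_j(0)+As$. Then $-\tilde U$ has the form above, with $\varphi_j=-U_j$ for the sessions and $\varphi_l(s)=\kappa[s-c_l]_+$ for the links that are in use. The fluid trajectory $S_ty$ is the flow of $-\tilde U$ started at $y$.

Given functions $f_n$, $n\ge m$, the *switched flow* is the continuous curve that follows the flow of $f_n$ on $[t_n,t_{n+1}]$. The next lemma is standard for a single function [8].

**Lemma 9.** *Suppose that the functions $f_n$, $n\ge m$, have the same non-empty set $X^*$ of minimizers on $\mathbb R^N_+$ and the same minimum $f^*$. Suppose also that $f_n\ge f_m$ there, and that $t_n\to\infty$. Then the switched flow $\gamma$ converges to a point of $X^*$, its distance from each point of $X^*$ is non-increasing, and almost everywhere*

$$\tfrac12\tfrac{d}{dt}\rho(\gamma(t),X^*)^2\le f^*-f_m(\gamma(t)).\tag{10}$$

*Proof:* Let $x^*\in X^*$. In (9) we have $\xi\cdot(\gamma-x^*)=-\xi\cdot x^*\le0$. So the subgradient inequality gives, almost everywhere on $[t_n,t_{n+1}]$,

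$$\tfrac12\tfrac d{dt}\|\gamma-x^*\|^2\le f^*-f_n(\gamma)\le f^*-f_m(\gamma)\le0 .$$

Thus $\gamma$ is bounded and $\int(f_m(\gamma)-f^*)\,dt<\infty$. By continuity of $f_m$, some cluster point of $\gamma$ lies in $X^*$. The distance to that point is non-increasing, so $\gamma$ converges to it.

For (10), take $x^*$ nearest to $\gamma(t)$. The function $\|\gamma(\cdot)-x^*\|^2-\rho(\gamma(\cdot),X^*)^2$ is non-negative and vanishes at $t$. Hence the derivatives of its two terms agree at $t$ whenever both exist. □

The following is a quantitative form of Lemma 7 of [14].

**Lemma 10.** *Under Assumption 1, for every $y\ge0$ there is a feasible $y'$ with $\|y-y'\|\le v(y)$ and*

$$U^*-\tilde U(y)\ge U^*-U(y')+(\kappa-A)v(y).\tag{11}$$

*In particular, the maximum of $\tilde U$ on $\mathbb R^N_+$ is $U^*$, and it is attained exactly on $Y^*$.*

*Proof:* Go through the links in turn. At each link, reduce the rates of the paths that cross it by a total equal to its remaining overload. The result $y'$ is feasible, and the total reduction is at most $v(y)$. Therefore $U(y')\ge U(y)-Av(y)$, which is (11). The last statement follows because $\kappa>A$ and $\tilde U=U$ on the feasible set. □

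Lemmas 9 and 10 show that $S_ty$ converges to a point of $Y^*$. We denote this point by $S_\infty y$.

## APPENDIX II: PROOFS OF THEOREMS 1–3

We need two lemmas. In the first, $\mathcal A$ is any finite family of non-zero vectors in $\mathbb R^N$, with repetitions allowed, and $\Gamma$ is given by (3).

**Lemma 11.** *Let $\epsilon>0$, and let $z:[T_0,T_1]\to\mathbb R^N$ be Lipschitz. Suppose that for almost every $t$ there are real numbers $b_a$, $a\in\mathcal A$, such that*

$$\dot z(t)=-\sum_{a\in\mathcal A}b_aa,\qquad b_a\,(a\cdot z(t))\ge0\ \text{ whenever }\ |a\cdot z(t)|>\epsilon\|a\| .\tag{12}$$

*Then $\|z(t)\|^2\le\|z(T_0)\|^2+\Gamma^2\epsilon^2$ for all $t$.*

*Proof:* Let $\mathcal F$ be the finite collection of subspaces spanned by subfamilies of $\mathcal A$, including $\{0\}$. For $F\in\mathcal F$, let $\Delta_F$ be the largest defect of a basis of $F$ drawn from $\mathcal A$, with $\Delta_{\{0\}}=1$. Put $R_F=2^{\dim F}\Delta_F\,\epsilon$. Defects are at least one, so $\epsilon\le R_F\le\Gamma\epsilon$.

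Let $\Pi_F$ be the orthogonal projection onto $F^\perp$, and define

$$V(z)=\max_{F\in\mathcal F}\big\{\|\Pi_Fz\|^2+R_F^2\big\}.$$

Then

$$\|z\|^2+\epsilon^2\le V(z)\le\|z\|^2+\Gamma^2\epsilon^2 .\tag{13}$$

*Claim: If $F$ attains the maximum at $z$, and $a\in\mathcal A$ is not in $F$, then $|a\cdot z|>\epsilon\|a\|$, and $a\cdot\Pi_Fz$ has the same sign as $a\cdot z$.*

Let $u=a/\|a\|$. Comparing $F$ with $\{0\}$ in the maximum gives $\|z-\Pi_Fz\|^2\le R_F^2-\epsilon^2$. Hence

$$|u\cdot(z-\Pi_Fz)|+\epsilon\le\sqrt{R_F^2-\epsilon^2}+\epsilon\le\sqrt2\,R_F .\tag{14}$$

Now let $F'=F+\operatorname{span}\{a\}$ and $s=\|\Pi_Fu\|\in(0,1]$. Appending $a$ to a basis of $F$ multiplies its defect by $1/s$, so $R_{F'}\ge2R_F/s$. Comparing $F$ with $F'$ in the maximum gives

$$\frac{(u\cdot\Pi_Fz)^2}{s^2}=\|\Pi_Fz\|^2-\|\Pi_{F'}z\|^2\ge R_{F'}^2-R_F^2\ge\Big(\frac4{s^2}-1\Big)R_F^2 .$$

Therefore $|u\cdot\Pi_Fz|\ge\sqrt3\,R_F$. Since $u\cdot z=u\cdot\Pi_Fz+u\cdot(z-\Pi_Fz)$, this inequality and (14) prove the claim.

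The function $V$ is locally Lipschitz, so $V\circ z$ is Lipschitz. Take an interior time $t$ at which $z$ and $V\circ z$ are differentiable and (12) holds. Let $F$ attain the maximum at $z(t)$. The function $V(z(\cdot))-\|\Pi_Fz(\cdot)\|^2-R_F^2$ is non-negative and vanishes at $t$, so its derivative at $t$ is zero. Thus

$$\frac d{dt}V(z(t))=2\,\Pi_Fz(t)\cdot\dot z(t)=-2\sum_{a\in\mathcal A}b_a\,\big(a\cdot\Pi_Fz(t)\big).$$

The terms of the sum with $a\in F$ vanish. The others are non-negative, by the claim and (12). So $V\circ z$ is non-increasing, and (13) completes the proof. □

**Lemma 12.** *For $n\ge m$, let $f_n(x)=\sum_i\varphi_{i,n}(a_i\cdot x)$ be as in Appendix I, with the same vectors $a_i$ for all $n$. Let $\mathcal A$ consist of the $a_i$ and the coordinate vectors $u_p$. Suppose that*

$$w^{(n+1)}=w^{(n)}-\lambda_n\sum_ig_i^{(n)}a_i+r^{(n)},\qquad g_i^{(n)}\in\partial\varphi_{i,n}(\zeta_i^{(n)}),\qquad r^{(n)}\ge0,\tag{15}$$

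*with $w^{(m)}\ge0$. Let $\epsilon>0$, and suppose that for every $n\ge m$, every point $w$ of the segment from $w^{(n)}$ to $w^{(n+1)}$ satisfies:*

*(i) $|a_i\cdot w-\zeta_i^{(n)}|\le\epsilon\|a_i\|$ for all $i$;*

*(ii) $w_p\ge-\epsilon$ for all $p$, and $w_p\le\epsilon$ whenever $r_p^{(n)}>0$.*

*Then the switched flow with $\gamma(t_m)=w^{(m)}$ satisfies $\|w^{(n)}-\gamma(t_n)\|\le\Gamma\epsilon$ for all $n\ge m$.*

*Proof:* Let $w(t)$ be the piecewise linear curve with $w(t_n)=w^{(n)}$, and put $z=w-\gamma$. By (9) and (15), for almost every $t\in(t_n,t_{n+1})$,

$$\dot z=-\sum_i\big(g_i^{(n)}-h_i\big)a_i-\sum_p\big(\xi_p-r_p^{(n)}/\lambda_n\big)u_p .$$

We check the sign condition in (12).

*Case 1: $a_i\cdot z>\epsilon\|a_i\|$.* By (i), $\zeta_i^{(n)}>a_i\cdot\gamma$. The subdifferential of a convex function of one variable is monotone, so $g_i^{(n)}\ge h_i$. The case $a_i\cdot z<-\epsilon\|a_i\|$ is symmetric.

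*Case 2: $z_p>\epsilon$.* Since $\gamma_p\ge0$, we have $w_p>\epsilon$. By (ii), $r_p^{(n)}=0$, and so $\xi_p-r_p^{(n)}/\lambda_n\ge0$.

*Case 3: $z_p<-\epsilon$.* By (ii), $\gamma_p>w_p+\epsilon\ge0$. Hence $\xi_p=0$, and so $\xi_p-r_p^{(n)}/\lambda_n\le0$.

Since $z(t_m)=0$, Lemma 11 gives the result. □

**Proof of Theorem 3:** Assume that $\bar\lambda_m<\infty$, since otherwise there is nothing to prove. The update (2) has the form (15) with $f_n=-\tilde U$, $w^{(n)}=y^{(n)}$ and $\zeta_i^{(n)}=a_i\cdot y^{(n)}$. Here $r^{(n)}$ is the amount added by the projection, so $r_p^{(n)}>0$ implies $y_p^{(n+1)}=0$.

Since $0\le U_j'\le A<\kappa$, each coordinate changes by at most $\lambda_n\kappa\bar L$ in step $n$. Every point of the segment from $y^{(n)}$ to $y^{(n+1)}$ is therefore non-negative and within $G\lambda_n$ of both endpoints. Conditions (i) and (ii) hold with $\epsilon=G\bar\lambda_m$, and Lemma 12 gives (5). □

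**Proof of Theorem 1:** Fix $m$, and let $n\to\infty$ in (5). Since $t_n\to\infty$,

$$\limsup_{n\to\infty}\|y^{(n)}-S_\infty y^{(m)}\|\le\Gamma G\bar\lambda_m .\tag{16}$$

The right side tends to zero as $m\to\infty$. Hence $y^{(n)}$ is a Cauchy sequence, and its limit $y^\infty$ is the limit of the points $S_\infty y^{(m)}\in Y^*$. As $Y^*$ is closed, $y^\infty\in Y^*$.

Let $y^*$ be the point of $Y^*$ nearest to $y^{(m)}$. By Lemma 9, $\|S_\infty y^{(m)}-y^*\|\le\|y^{(m)}-y^*\|$. So $\|S_\infty y^{(m)}-y^{(m)}\|\le2\rho(y^{(m)},Y^*)$. Combining this with (16) gives the stated bound. □

**Proof of Theorem 2:** Inequality (16) also holds for constant step-sizes. Take $m=1$ and $y^*=S_\infty y^{(1)}$. □

## APPENDIX III: CALCULATION OF THE CONVERGENCE RATE

**Proof of Theorem 4(a):** Write $\rho_n=\rho(y^{(n)},Y^*)$. By Theorem 1, $\rho_n\to0$, and it suffices to show that $\rho_n=O(n^{-1/(q-1)})$.

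Let $y\ge0$ satisfy $\rho(y,Y^*)\le1$, and put $\varrho(t)=\rho(S_ty,Y^*)$. This function is non-increasing. By (10) and (6), $\dot\varrho\le-\mu\varrho^{q-1}$ almost everywhere while $\varrho>0$. Hence

$$\varrho(t)\le e^{-\mu t}\varrho(0)\quad(q=2),\qquad\varrho(t)\le\big((q-2)\mu t\big)^{-1/(q-2)}\quad(q>2).$$

We apply these bounds and (5) with $m=\lceil n/2\rceil$, for $n$ large enough that $\rho_m\le1$.

*Case 1: $q>2$.* The time $t_n-t_m\ge(n-m)\lambda_n$ is at least a positive constant times $n^{(q-2)/(q-1)}$. So

$$\rho_n\le\big((q-2)\mu(t_n-t_m)\big)^{-1/(q-2)}+\Gamma G\lambda_m=O(n^{-1/(q-1)}).$$

*Case 2: $q=2$.* Here $t_n-t_m\ge\beta\ln(n/m)$, so $\rho_n\le(m/n)^{\beta\mu}\rho_m+\Gamma G\beta/m$. Since $1/2\le m/n\le2/3$,

$$n\rho_n\le(2/3)^{\beta\mu-1}\,m\rho_m+2\Gamma G\beta .$$

The factor $(2/3)^{\beta\mu-1}$ is less than one. By induction, $n\rho_n$ is bounded. □

**Proof of Theorem 4(b):** Feasible session rates lie in $[0,\sum_lc_l]$. Let $\alpha>0$ be a common modulus of strong concavity on this interval, and let $\sigma=(\sigma_j)_{j\in J}$. If $y'$ is feasible and $y^*\in Y^*$, then the utility of their midpoint is at most $U^*$. This gives

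$$U^*-U(y')\ge\tfrac\alpha4\|\sigma(y')-\sigma(y^*)\|^2 .$$

Thus $\sigma$ takes a single value $\sigma^*$ on $Y^*$, and $Y^*$ is the polyhedron of feasible points with $\sigma(y)=\sigma^*$.

By Hoffman's theorem [12], the distance to a non-empty polyhedron is at most a constant times the violation of its defining constraints. So there is an $H$ such that $\rho(y',Y^*)\le H\|\sigma(y')-\sigma^*\|$ for all feasible $y'$.

Now let $y\ge0$ satisfy $\rho(y,Y^*)\le1$, and take $y'$ from Lemma 10. Such points $y$ form a compact set, on which $v$ is bounded by some $v_0$. Therefore

$$\rho(y,Y^*)^2\le2\|y-y'\|^2+2\rho(y',Y^*)^2\le2v_0\,v(y)+\frac{8H^2}\alpha\big(U^*-U(y')\big).$$

By (11), the right side is at most a constant times $U^*-\tilde U(y)$. □

## APPENDIX IV: EXAMPLES FOR THE LOWER BOUNDS

**Proof of Theorem 5(a):** Alon and Vu [3] proved that the largest absolute value of an entry of the inverse of an invertible $N\times N$ matrix with entries in $\{0,1\}$ is $N^{(1/2+o(1))N}$. Let $R$ attain this value, which we denote by $\chi$. Let $l_0$ index a column of $R^{-1}$ that contains such an entry.

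Take $N$ single-path sessions and $N$ links, with path $p$ crossing link $l$ exactly when $R_{lp}=1$. To realize this in a directed graph, join consecutive links of each path by private links of capacity 2. These private links will never be overloaded, and $\bar L\le2N$.

Let $\mathbf 1$ be the all-ones vector, and put

$$c=R\mathbf 1,\qquad K=N+1,\qquad b=\frac\kappa KR^{\mathsf T}\mathbf 1,\qquad U_p(s)=b_p\psi(s),$$

where $\psi(s)=s$ for $s\le2$ and $\psi(s)=3-e^{2-s}$ for $s\ge2$. Assumption 1 holds with $A=\kappa N/K$. For feasible $y$,

$$U(y)\le b\cdot y=\frac\kappa K\mathbf 1\cdot Ry\le\frac\kappa K\mathbf 1\cdot c .$$

Equality throughout holds exactly when $Ry=c$. Thus $Y^*=\{\mathbf 1\}$.

Let $h=\lambda Rb=(\kappa\lambda/K)RR^{\mathsf T}\mathbf 1$. Every entry of $h$ is at least $\kappa\lambda/K$. Start from a point $y$ whose excess $E=Ry-c$ satisfies $0<E_l\le h_l$ for all $l$. For small $\lambda$, all the rates considered below lie in $(0,2)$.

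In the first step all $N$ links are overloaded, so $y$ changes by $\lambda(b-\kappa R^{\mathsf T}\mathbf 1)=-(K-1)\lambda b$. At the start of the next $K-1$ steps, the excess is $E-ih$ for $i=K-1,\dots,1$, which is non-positive. In each of these steps no link is overloaded, and $y$ increases by $\lambda b$. The sequence is therefore periodic, and it returns to $y$ every $K$ steps.

Both $E=(\kappa\lambda/K)\mathbf 1$ and $E=(\kappa\lambda/K)(\mathbf 1-\frac12u_{l_0})$ are admissible. The corresponding starting points differ by $(\kappa\lambda/2K)R^{-1}u_{l_0}$, whose norm is at least $\kappa\lambda\chi/2K$. So one of them is at distance at least $\kappa\lambda\chi/4K$ from $Y^*$. □

**Proof of Theorem 5(b):** Take two sessions, each with its own link of capacity 1. Let $\kappa=2$, $U_1(s)=s$ and $U_2(s)=-[1-s]_+^q/q$. Then $A=1$, $Y^*=\{(1,1)\}$, and

$$U^*-\tilde U(y)=|y_1-1|+[1-y_2]_+^q/q+2[y_2-1]_+ .$$

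So (6) holds.

Suppose that some step-size sequence gives an error of $o(n^{-1/(q-1)})$ from every initial point. The first rate eventually moves by exactly $\lambda_n$ in each step, so $\lambda_n=o(n^{-1/(q-1)})$. Choose $k$ such that $\lambda_n\le1/2$ for all $n\ge k$, and start from $y_2^{(1)}=1+\lambda_k+2t_k$. Then $y_2^{(k)}=1+\lambda_k$ and $y_2^{(k+1)}=1-\lambda_k$. For $n>k$, the quantity $D_n=1-y_2^{(n)}$ lies in $(0,1)$ and satisfies

$$D_{n+1}=D_n(1-\lambda_nD_n^{q-2}).$$

If $q=2$, then $D_n\ge\lambda_ke^{-2t_n}$ and $t_n=o(\ln n)$. Hence $nD_n\to\infty$.

If $q>2$, there is a constant $C_q$ with $(1-s)^{2-q}\le1+C_qs$ on $[0,1/2]$. Thus $D_{n+1}^{2-q}\le D_n^{2-q}+C_q\lambda_n$, and so $D_n^{2-q}=O(1+t_n)=o(n^{(q-2)/(q-1)})$. Hence $n^{1/(q-1)}D_n\to\infty$.

In both cases we have a contradiction. □

## APPENDIX V: PROOFS OF THEOREMS 6–8

**Proof of Theorem 6:** The feasible set is compact and contains a point $y^\circ$ with positive coordinates. Since $U$ is upper semicontinuous and finite at $y^\circ$, the set $Y^*$ is non-empty and compact, and $U^*$ is finite.

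We first show that $U_j'(0)=\infty$ implies $\sigma_j>0$ on $Y^*$. Otherwise, move a fraction $\theta$ of the way from a point $y^*\in Y^*$ with $\sigma_j(y^*)=0$ towards $y^\circ$. By concavity, every other session loses at most $O(\theta)$ in utility. The gain of session $j$, divided by $\theta$, tends to infinity as $\theta\to0$. This contradicts optimality. By compactness, $\sigma_j$ is in fact bounded away from zero on $Y^*$.

Let $\bar c=\sum_lc_l$, and define

$$U_{j,n}(s)=U_j(\bar c)+\int_{\bar c}^s\min\{U_j'(s'),\kappa_n/2\}\,ds'\qquad(s\ge0).$$

These utilities satisfy Assumption 1 with slope bound $\kappa_n/2$ and penalty parameter $\kappa_n$. Step $n$ of the modified algorithm is the step (2) for these data. Let $f_n$ be the negative of the corresponding penalized utility.

For all large $n$, the function $U_{j,n}$ equals $U_j$ on $[\bar c,\infty)$. On $[0,\bar c]$ it is non-increasing in $n$. So $f_n$ is eventually non-decreasing in $n$ on $\mathbb R^N_+$.

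If $U_j'(0)<\infty$, then $U_{j,n}=U_j$ for large $n$. Otherwise, for any fixed $\delta>0$, the two functions agree on $[\delta,\infty)$ for large $n$. It follows that, for large $n$, the concave function $\sum_jU_{j,n}(\sigma_j(y))$ agrees with $U$ on a neighborhood of $Y^*$ in $\mathbb R_+^N$. The points of $Y^*$ are thus local, and hence global, maximizers of this function on the feasible set. Its set of maximizers is convex and meets that neighborhood only in $Y^*$, so it equals $Y^*$.

By Lemma 10, $f_n$ then has minimum $-U^*$ on $\mathbb R^N_+$, attained exactly on $Y^*$. For every large $m$, Lemma 9 now shows that the switched flow started at $y^{(m)}$ converges to a point of $Y^*$. As in the proof of Theorem 3, Lemma 12 applies with

$$\epsilon=\bar L\sqrt N\sup_{n\ge m}\lambda_n\kappa_n .$$

This tends to zero as $m\to\infty$, and the first part of the proof of Theorem 1 gives the result. □

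**Proof of Theorem 7:** Fix $m>\tau$, and put

$$H=\kappa\bar L\lambda_{m-\tau},\qquad\epsilon=(4\tau+1)\sqrt N\,H+\sup_{k\ge m}\eta_k .$$

Let $\zeta_l^{(n)}$ be the load estimate of link $l$, and let $e_l^{(n)}$ indicate that $\zeta_l^{(n)}>c_l$. Let $Q_p^{(n)}$ be the number of marks for path $p$ that were sent before step $n$ and not delivered before step $n$. Then

$$0\le Q_p^{(n)}\le\tau\bar L,\qquad Q_p^{(n+1)}-Q_p^{(n)}=\sum_{l\in\tilde L_p}e_l^{(n)}-M_p^{(n)} .$$

For $n\ge m$, define

$$w_p^{(n)}=y_p^{(n)}-\kappa\sum_{k=m}^{n-1}\lambda_k\big(Q_p^{(k+1)}-Q_p^{(k)}\big).$$

This sequence charges each mark in the step in which it is sent. It satisfies $w^{(m)}=y^{(m)}$ and (15), with $f_n=-\tilde U$, the link estimates $\zeta_l^{(n)}$, and $\zeta_j^{(n)}=\sigma_j(y^{(n)})$. As before, $r^{(n)}$ is the amount added by the projection in the update of $y$.

For $n>m$, summation by parts shows that the sum in the definition of $w_p^{(n)}$ equals

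$$\lambda_{n-1}Q_p^{(n)}+\sum_{k=m+1}^{n-1}(\lambda_{k-1}-\lambda_k)Q_p^{(k)}-\lambda_mQ_p^{(m)} .$$

The step-sizes are non-increasing, so this lies between $-\lambda_m\tau\bar L$ and $\lambda_m\tau\bar L$. Hence $|w_p^{(n)}-y_p^{(n)}|\le\tau H$.

In any $i$ consecutive steps, a path receives at most $(i+\tau)\bar L$ marks. For $n\ge m$ and $0\le i\le\tau$, it follows that

$$|y_p^{(n+1)}-y_p^{(n)}|\le(\tau+1)H,\qquad|y_p^{(n)}-y_p^{(n-i)}|\le2\tau H .$$

Let $w$ lie on the segment from $w^{(n)}$ to $w^{(n+1)}$. Then $w_p$ is within $(2\tau+1)H$ of both $y_p^{(n)}$ and $y_p^{(n+1)}$. This gives condition (ii) of Lemma 12. Also, $w_p$ is within $(4\tau+1)H$ of $y_p^{(n-i)}$ for $0\le i\le\tau$. Each $a_i$ is a non-zero vector with entries in $\{0,1\}$, so

$$|a_i\cdot w-\zeta_i^{(n)}|\le\|a_i\|^2(4\tau+1)H+\eta_n\le\epsilon\|a_i\| .$$

This is condition (i).

Lemma 12 gives $\|w^{(n)}-S_{t_n-t_m}y^{(m)}\|\le\Gamma\epsilon$. Since $\|w^{(n)}-y^{(n)}\|\le\epsilon\le\Gamma\epsilon$, we obtain (7). The remaining statements follow by using (7) in place of (5) in the proofs of Theorems 1, 2 and 4(a). □

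**Proof of Theorem 8:** The function $-\tilde U$ has the form used in Appendix I, with the additional terms $\kappa|b_{kj}(x)|$. The update (8) is a projected subgradient step for it, and each coordinate changes by at most $3\kappa\lambda_n$ in step $n$. So the proof of Theorem 3 applies with $G=3\kappa\sqrt N$. It remains to replace Lemma 10.

Let $x\ge0$. By the flow decomposition theorem (Theorem 3.5 of [1]), the rates of each session are a sum of flows on directed cycles and directed paths. Each of these paths goes from a node with net outflow to a node with net inflow. Every path other than a path from $s_j$ to $d_j$ starts or ends at an intermediate node. Such paths therefore carry at most $\sum_k|b_{kj}(x)|$ in total. Remove them, for every session.

Then go through the links in turn. At each link, reduce the remaining path and cycle flows through it by a total equal to its remaining overload. The result $x'$ is feasible, and the total path and cycle flow removed is at most $v(x)$.

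The session rates thus fall by at most $v(x)$ in total, which gives (11). Also, $\|x-x'\|\le|L|\,v(x)$. The factor $|L|$ changes only a constant in the proof of Theorem 4(b). The proofs of Theorems 1, 2 and 4 now apply as written. □
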